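# SHARING DEMONSTRATIONS IN STAGEWISE MULTI-AGENT LEARNING: EXACT RISK, OPTIMAL ALLOCATION, AND STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Should the agents of a pipeline learn from the same demonstrations or from different ones? Each fitted agent has the same distribution either way, so no evaluation of a single agent on reference histories can decide. We answer the question for coupled Gaussian regression with learned coupling. We compute the exact finite-sample risk for every division of $K$ agents into teams with separate datasets of size $n$. One common dataset is the unique optimum for every task and every admissible $n$, although it uses the fewest demonstrations. When the stages have a common signal fraction $\rho$, stage errors follow a power law with exponent $\rho$ under shared data, $1$ when an agent receives error-free predictions, and $2-\rho$ under private data. An agent can therefore do better on its predecessors' estimates than on their true conditional means. With bounded memory and fixed $n$, the risk can stay bounded under sharing while growing exponentially in $K$ under private data.

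## 1 INTRODUCTION

When a task is divided among agents, should its training data be divided too? Suppose each of $K$ agents is fitted on $n$ reference demonstrations and then executed on its predecessors' outputs. The agents could all use the same $n$ demonstrations, or each could collect its own. The second protocol uses $K$ times as much data and makes the fits independent.

**A question left by the exact Gaussian comparison.** Anonymous (2027) attributes differences between single- and multi-agent learning to class complexity, objective and class mismatch, and the propagation of local errors. Appendix J.2 of that paper mentions both data protocols as a matter of resource accounting. Its Proposition 3.9 shows that stagewise and joint fitting coincide in a Gaussian model with known coupling. In that model, both protocols also have the same risk. We let the agents learn the coupling and ask: **which allocation of demonstrations minimizes the pipeline's risk, and how much does the choice matter?**

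**Why local errors cannot decide.** Changing the allocation preserves the policy class, the objective, the coupling, and the distribution of each fitted agent. Any weighted sum of local errors on reference histories therefore keeps its expectation. Only the dependence between the fits changes, and we must compute its effect directly.

**Contribution.** We identify a statistic of the generated history whose expectation satisfies a closed recursion. It gives three groups of results.

- **Exact risk and optimal allocation.** We obtain the risk of every team allocation, for arbitrary coupling and signal strengths (Theorem 3.1). Full sharing is the unique minimizer (Theorem 3.2). It remains asymptotically optimal when datasets may overlap arbitrarily (Theorem 3.3).

- **Three propagation exponents.** Shared data, error-free histories, and private data give the exponents $\rho$, $1$, and $2-\rho$ (Theorem 3.4). At the smallest admissible sample size, private data inflate the risk of the averaging task by a factor asymptotic to $K^{1-\rho}/\Gamma(3-\rho)$ (Proposition 3.5).

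- **Bounded versus exponential error.** When agents see a bounded part of the history, the allocation alone can determine whether the pipeline is stable (Theorem 3.7).

**Scope and limitations.** The results concern expected squared error, Gaussian data, and unregularized least squares. They hold the number of demonstrations *per agent* fixed. Fitting every agent on all $Kn$ demonstrations is a different budget, covered by the shared formula with $Kn$ in place of $n$. We report no experiments.

## 2 Preliminaries and Problem Formulation

### 2.1 Coupled Gaussian Tasks

We use the model of Anonymous (2027, Proposition 3.9), with the coupling now unknown.

**Assumption 1 (Gaussian task).** *A demonstration $(X,Y)$, with $X=(x_1,\dots,x_K)$, satisfies*
$$Y=CY+f(X)+\xi,\qquad f_i(X)=w_i^\top x_i.$$
*The matrix $C$ is strictly lower triangular. The features $x_i\sim\mathcal N(0,I_p)$ and innovations $\xi_i\sim\mathcal N(0,\sigma^2)$ are mutually independent, with $p\ge1$ and $\sigma^2>0$.*

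Write $G=(I-C)^{-1}$ and $\mu=\mathbb E[Y\mid X]=Gf(X)$. The propagation weight and signal fraction of stage $i$ are
$$s_i=\frac{\|G_{:,i}\|^2}{K},\qquad \rho_i=\frac{\|w_i\|^2}{\tau_i^2}\in[0,1),\qquad\text{where }\tau_i^2=\|w_i\|^2+\sigma^2.$$

### 2.2 Allocations and Stagewise Learning

**Definition 1 (Allocation).** *An allocation is a deterministic list $J_1,\dots,J_K$ of $n$-element subsets of a pool of independent demonstrations. It is a* team allocation *if any two sets are equal or disjoint. It is* shared *if all sets are equal, and* private *if they are pairwise disjoint.*

Agent $i$ regresses $Y_i$ on $(x_i,Y_1,\dots,Y_{i-1})$ by ordinary least squares (OLS) over $J_i$. On a fresh input, the agents compute
$$\widehat y_i=\widehat w_i^\top x_i+\sum_{j<i}\widehat C_{ij}\widehat y_j .$$
The Gaussian log-likelihood is a sum over stages. Hence the shared fit equals the fit of a single learner that maximizes the trajectory likelihood over $(C,w_1,\dots,w_K)$.

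**Assumption 2 (Sample size).** *We have $n\ge K+p+1$.*

Set $N_i=n-i+1$ and $d_i=n-p-i\ge1$.

### 2.3 Risk and Stage Errors

The risk is the normalized expected excess MSE, $\mathcal E_K=K^{-1}\mathbb E\|\widehat y-\mu\|^2$. The expectation covers the training data and the test input. The error that agent $i$ adds on the history it actually receives is
$$u_i=\widehat y_i-\Big(w_i^\top x_i+\sum_{j<i}C_{ij}\widehat y_j\Big),\qquad v_i=\frac{\mathbb Eu_i^2}{\sigma^2}.$$
Superscripts $\mathrm{sh}$ and $\mathrm{pr}$ denote the shared and private allocations. As a benchmark, $v_i^{\mathrm{ex}}$ is the value of $v_i$ when agent $i$ receives the exact means $\mu_1,\dots,\mu_{i-1}$ at test time.

## 3 Main Results

We first compute the risk, then optimize the allocation, and finally measure the cost of private data. Assumptions 1–2 apply until Section 3.4. All proofs are in the Appendix.

### 3.1 Exact Risk of Team Allocations

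The formulas use one scalar function. For $N\ge p+2$, let
$$a(\rho,N)=\frac12\int_0^\infty(1+r)^{-N/2}\left[\rho\theta^2+\frac{p(1-\rho)\theta+\rho\theta(1-\theta)}{N-p-1}\right]dr,\qquad \theta=\frac1{1+(1-\rho)r}. \tag{3.1}$$
Write $a_i=a(\rho_i,N_i)$. Lemma A.1 shows that
$$0\le a_i-\frac{\rho_i}{N_i}\le\frac{p+1}{d_i^2}. \tag{3.2}$$

**Theorem 3.1 (Exact risk with learned coupling).** *For every allocation,*
$$\mathcal E_K=\sigma^2\sum_{i=1}^K s_iv_i, \tag{3.3}$$
*and the $v_i$ do not depend on $C$. For a team allocation, start from $H_0^J=0$ for each dataset $J$ in use. Then*
$$1+v_i=\Big(1+\frac p{d_i}\Big)\big(1+H_{i-1}^{J_i}\big), \tag{3.4}$$
*where*
$$H_i^J=H_{i-1}^J+\begin{cases}a_i\,(1+H_{i-1}^J),&J=J_i,\\[4pt] \dfrac{H_{i-1}^J+\rho_i+(1-\rho_i)v_i}{N_i-2},&J\ne J_i.\end{cases} \tag{3.5}$$

The quantity $H_i^J$ is the expected leverage of the generated history in dataset $J$. It measures how far an agent trained on $J$ must extrapolate.

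**Corollary 3.1 (Shared data, exact histories, and private data).**
$$v_i^{\mathrm{sh}}=\Big(1+\frac p{d_i}\Big)\prod_{j<i}(1+a_j)-1,$$
$$v_i^{\mathrm{ex}}=\frac{p+\sum_{j<i}\rho_j}{d_i},\qquad v_i^{\mathrm{pr}}=\frac{p+\sum_{j<i}\big[\rho_j+(1-\rho_j)v_j^{\mathrm{pr}}\big]}{d_i}.$$

### 3.2 Optimality of Sharing

**Theorem 3.2 (Sharing is the unique optimal team allocation).** *Every team allocation satisfies $v_i\ge v_i^{\mathrm{sh}}$, with equality if and only if $J_1=\dots=J_i$. Consequently, for all $C$, $w_1,\dots,w_K$, and $\sigma^2$, any allocation with at least two teams has $\mathcal E_K>\mathcal E_K^{\mathrm{sh}}$.*

Thus, for $K\ge2$, giving even one agent a fresh dataset in place of the common one strictly increases the risk. The next result allows partial overlap and better-informed predecessors.

**Theorem 3.3 (A lower bound for arbitrary overlaps).** *Every allocation satisfies*
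$$1+v_i\ge\Big(1+\frac p{d_i}\Big)\prod_{j<i}\Big(1+\frac{\rho_j}{N_j}\Big). \tag{3.6}$$
*This bound persists if some or all agents $j<i$ use more than $n$ demonstrations or know their true parameters. If all $\rho_j\ge\rho>0$, there is a constant $M_{p,\rho}$ such that, for every allocation and every coupling,*
$$\mathcal E_K^{\mathrm{sh}}\le\Big(1+\frac{M_{p,\rho}}{n-K-p}\Big)\mathcal E_K. \tag{3.7}$$

Unlimited upstream data therefore cannot make an agent's stage error appreciably smaller than it is under sharing.

### 3.3 Cost of Private Demonstrations

In this subsection, $p$ is fixed and $\rho_i=\rho\in(0,1)$ for all $i$.

**Theorem 3.4 (Three propagation exponents).** *Let $\kappa=\rho$ for shared data, $\kappa=1$ for exact histories, and $\kappa=2-\rho$ for private data. In each case,*
$$1+\frac\kappa\rho\,v_i=\Big(\frac n{d_i}\Big)^{\kappa}\exp\big(O(1/d_i)\big), \tag{3.8}$$
*with a constant depending only on $p$ and $\rho$. In particular, if $n\to\infty$ and $i/n\to t\in(0,1)$, then*
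$$v_i\longrightarrow\frac\rho\kappa\big[(1-t)^{-\kappa}-1\big].$$

The limit is strictly increasing in $\kappa$. For $\rho=1/2$ and $t=0.9$, its three values are approximately $2.16$, $4.50$, and $10.21$. Under sharing, correcting all upstream predictions *increases* the error that the next agent adds. By Theorem 3.3, no allocation improves on the exponent $\rho$.

The exponents have a simple interpretation. The increase in leverage compares an agent's prediction with the value extrapolated from a downstream agent's dataset. Each of these can contain fitted training noise, of relative variance $1-\rho$. Private data contribute two independent noise terms, and exact predictions leave one. Under sharing, the two terms are identical and cancel. Accordingly, $\kappa-\rho$ equals $2(1-\rho)$, $1-\rho$, or $0$. Equation (A.5) is the exact form of this cancellation.

**Proposition 3.5 (Polynomial separation).** *Let $n=K+p+1$, and let $C_{ij}=\lambda/(i-1)$ for $j<i$, with $\lambda\in[0,1]$. As $K\to\infty$,*
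$$\mathcal E_K^{\mathrm{sh}}\to\frac{\sigma^2\rho}{1-\rho},\qquad \frac{\sigma^2}K\sum_iv_i^{\mathrm{ex}}\sim\sigma^2\rho\log K,\qquad \mathcal E_K^{\mathrm{pr}}\sim\frac{\sigma^2\rho}{1-\rho}\cdot\frac{K^{1-\rho}}{\Gamma(3-\rho)}.$$

These are the couplings of the synthetic tasks in Anonymous (2027). Sharing removes the divergence of the average risk at the interpolation threshold. The bounded limit need not be small: for $\lambda=0$, it equals the risk of predicting zero.

**Proposition 3.6 (A fixed number of agents).** *For fixed $i$, as $n\to\infty$,*
$$v_i^{\mathrm{sh}}-v_i^{\mathrm{ex}}=\frac{(1-\rho)(i-1)}{n^2}\Big[p-\frac{\rho(i+6)}2\Big]+O(n^{-3}),$$
$$v_i^{\mathrm{pr}}-v_i^{\mathrm{ex}}=\frac{(1-\rho)(i-1)}{n^2}\Big[p+\frac{\rho(i-2)}2\Big]+O(n^{-3}).$$

The protocols agree at order $1/n$, so first-order efficiency theory cannot separate them. Yet the reversal already occurs with two agents. If $p=1$, $\rho>1/4$, and $n$ is large, then $v_2^{\mathrm{sh}}<v_2^{\mathrm{ex}}$.

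### 3.4 Stability with Bounded Memory

Regressing on the full history forces $n$ to grow with $K$. We now replace Assumption 2 by a memory limit. Divide the stages into consecutive blocks of length $L$, with $K$ a multiple of $L$. Each agent regresses on its features, the preceding block, and the earlier stages of its own block. We take $C=0$, which the agents do not know, so all propagation comes from estimated coupling.

**Theorem 3.7 (The allocation determines stability).** *Fix $p$, a common signal fraction $\rho\in[0,1)$, and $\nu>2$. Put $n=\lceil\nu L\rceil$ and $R=(\nu-1)/(\nu-2)$.*

1. *For every sufficiently large $L$, we have $\sup_K\mathcal E_K^{\mathrm{sh}}<\infty$.*
2. *Suppose $1<\Lambda<R^{1-\rho}-1$. For every sufficiently large $L$, we have $\mathcal E_K^{\mathrm{pr}}/\Lambda^{K/L}\to\infty$ as $K\to\infty$.*

For every $\rho$, the second part applies when $\nu$ is close enough to $2$. One example is $\rho=1/2$, $\nu=9/4$, and $\Lambda=1.2$. A single finite set of demonstrations then supports a pipeline of any length at bounded risk. Fresh demonstrations for every agent give exponential risk, although each agent's fit has the same distribution as before.

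## 4 Related Work

Table 1 lists the closest analyses. The model and the weights $s_i$ come from Anonymous (2027), which names learned coupling as an open direction. The shared estimator is a form of recursive least squares, whose asymptotic efficiency is established by Guo & Perković (2022). In a four-variable Gaussian model, Gupta et al. (2021) give exact back-door and front-door variances. For their efficient chained estimator, they give finite-sample bounds. Somalwar et al. (2025; 2026) compare recursive and direct predictors at order $1/n$. Wang et al. (2026) show that pooling *parameters* across roles can lower local risk while raising terminal risk. In our comparison, parameters are never pooled and local risks on reference histories are equal.

Two older ideas are related to the mechanism. Gaussian maximum likelihood reproduces the sample covariances that the model leaves free (Dempster, 1972), which suggests that generated histories resemble training histories. In regression-based dynamic programming, the sampling *distribution* can determine whether errors grow exponentially (Tsitsiklis & Van Roy, 2001). In Theorem 3.7, all datasets have the same distribution. We know of no earlier exact comparison of allocations, or of the exponents in Theorem 3.4.

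The proofs use standard tools: Gaussian OLS moments (see Belkin et al., 2020), partitioned regression, and the Laplace-transform method for moments of ratios (see Magnus, 1986).

Table 1: Related analyses of chained predictors.

| Work | Setting | Central result | Comparison focus |
|---|---|---|---|
| Ross & Bagnell (2010) | Imitation learning | Compounding-error bounds | Reference vs. generated histories |
| Gupta et al. (2021) | Four-variable Gaussian model | Variance formulas and bounds | Choice of estimator |
| Guo & Perković (2022) | Fixed recursive linear model | Asymptotic efficiency | Choice of estimator |
| Somalwar et al. (2025; 2026) | Linear dynamics | Risk at order $1/n$ | Recursive vs. direct prediction |
| Anonymous (2027) | Known coupling | Exact risk | Joint vs. stagewise fitting |
| This paper | Learned coupling, any $K$ | Exact risk, optimality, stability | **Allocation of demonstrations** |

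## 5 Concluding Discussion

Class complexity, alignment, local error distributions, and coupling do not together determine the risk of a learned pipeline. The dependence between the agents' training sets also matters. In the Gaussian model, agents trained together make errors that their successors have in effect already seen. A comparison between one jointly trained learner and separately trained agents should therefore control for data sharing.

**Limitations and Future Work.** For partially overlapping datasets, we prove optimality of sharing only up to the factor in (3.7). Exact optimality there remains open. The large separations require $n$ to be comparable to the history length. With full histories and a fixed target for the last stage's error, the required values of $n$ differ only by a constant factor. Regularized and nonlinear learners, and bounded memory with general coupling, need further analysis.

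## A Analytical Setting

### A.1 Removing the Coupling

Put $Z=(I-C)Y$ and $\widehat z=(I-C)\widehat y$. The pairs $(x_i,Z_i)$ are independent across stages, and $Z_i=w_i^\top x_i+\xi_i$. Moreover,
$$u=\widehat z-f(X),\qquad \widehat y-\mu=Gu. \tag{A.1}$$
The response $Z_i$ differs from $Y_i$ by a linear function of the regressors $Y_{<i}$, and $Z_{<i}$ is an invertible linear transform of $Y_{<i}$. By equivariance of OLS, $\widehat z_i$ is the prediction at $(x_i,\widehat z_{<i})$ from regressing $Z_i$ on $(x_i,Z_{<i})$. Hence the law of $u$ does not depend on $C$. Exact histories correspond to $\widehat z_j=f_j(X)$ for $j<i$.

From now on, $x_i$ denotes the test feature. Let $\mathcal F_i$ be generated by $x_1,\dots,x_i$ and by all training features and innovations of stages at most $i$. Write $\mathbb E_{i-1}$ for expectation given $\mathcal F_{i-1}$. The phrase *stage-$i$ features* includes both training and test features.

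### A.2 A Ratio Moment

We use the inverse-Wishart identity: if $D$ has $N\ge p+2$ independent $\mathcal N(0,\Sigma)$ rows, then
$$\mathbb E(D^\top D)^{-1}=\frac{\Sigma^{-1}}{N-p-1}.$$
Thus correctly specified OLS with noise variance $\varsigma^2$ is unbiased, with covariance $\varsigma^2\Sigma^{-1}/(N-p-1)$. Its mean squared residual on a fresh row is $\varsigma^2(1+c)$, where $c=p/(N-p-1)$.

**Lemma A.1 (Ratio moment).** *Let $(D,\mathbf z)$ consist of $N\ge p+2$ independent rows $(x,z)$ from one stage, and let $\widehat w$ be the OLS coefficient of $\mathbf z$ on $D$. Then $\mathbb E[\|\widehat w\|^2/\|\mathbf z\|^2]=a(\rho,N)$, and*
$$\frac\rho N\le a(\rho,N)<\overline a(\rho,N):=\frac{\rho+(1-\rho)c}{N-2}\le\frac\rho N+\frac{p+1}{(N-p-1)^2}.$$

*Proof.* For $s\ge0$, let $Q_s$ be the law of one row reweighted by $e^{-sz^2/2}$. The normalizing constant is $(1+s\tau^2)^{-1/2}$. With $\theta=(1+s\sigma^2)^{-1}$, completing the square shows that under $Q_s$,
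$$x\sim\mathcal N\big(0,(I+s\theta ww^\top)^{-1}\big),\qquad z\mid x\sim\mathcal N(\theta w^\top x,\theta\sigma^2).$$
Since $1/q=\frac12\int_0^\infty e^{-sq/2}ds$, every nonnegative function $\Phi$ of the rows satisfies
$$\mathbb E\frac{\Phi}{\|\mathbf z\|^2}=\frac12\int_0^\infty(1+s\tau^2)^{-N/2}\,\mathbb E_{Q_s}\Phi\;ds. \tag{A.2}$$
The weight in this integral has total mass $1/[\tau^2(N-2)]$. The OLS moments and the identity $s\theta\sigma^2=1-\theta$ give
$$\mathbb E_{Q_s}\|\widehat w\|^2=\theta^2\|w\|^2+\frac{p\theta\sigma^2+\theta(1-\theta)\|w\|^2}{N-p-1}\le\theta\big(\|w\|^2+c\sigma^2\big). \tag{A.3}$$
Substituting $r=s\tau^2$ in (A.2) yields (3.1). Because $\theta<1$ for $s>0$, (A.3) also gives $a<\overline a$.

Unbiasedness and Cauchy–Schwarz give $\|w\|^2\le(\mathbb E\|\widehat w\|)^2\le a\,\mathbb E\|\mathbf z\|^2=aN\tau^2$, so $a\ge\rho/N$. Finally,
$$\overline a-\frac\rho N=\frac{2\rho}{N(N-2)}+\frac{(1-\rho)p}{(N-2)(N-p-1)}\le\frac{p+1}{(N-p-1)^2}.\qquad\square$$

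### A.3 Leverage of a Generated History

For a dataset $J$, let $D_j\in\mathbb R^{n\times p}$ and $\mathbf Z_j=D_jw_j+\boldsymbol\xi_j\in\mathbb R^n$ be its stage-$j$ data. For a set $S$ of fewer than $n$ stages, the columns $(\mathbf Z_j)_{j\in S}$ are almost surely linearly independent. Let $\alpha(J,S)$ be the unique vector in their span satisfying
$$\mathbf Z_j^\top\alpha(J,S)=\widehat z_j\quad(j\in S).$$
Define the leverage $h(J,S)=\|\alpha(J,S)\|^2$, with $h(J,\emptyset)=0$.

Let $P$ project onto the orthogonal complement of this span. Adding a stage $i\notin S$ changes $\alpha$ by $A\,P\mathbf Z_i/\|P\mathbf Z_i\|^2$, where $A=\widehat z_i-\mathbf Z_i^\top\alpha(J,S)$. This change is orthogonal to $\alpha$, so
$$h(J,S\cup\{i\})=h(J,S)+\frac{A^2}{\|P\mathbf Z_i\|^2}. \tag{A.4}$$

**Lemma A.2 (One stage).** *Suppose agent $i$ regresses $Z_i$ on its features and $(Z_j)_{j\in S}$ over $J$, where $S\subseteq\{1,\dots,i-1\}$ and $N=n-|S|\ge p+2$. Put $c=p/(N-p-1)$, $h=h(J,S)$, and $V=\mathbb E_{i-1}u_i^2/\sigma^2$.*

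*(a) The error $u_i$ has mean zero given $\mathcal F_{i-1}$ and the stage-$i$ features. Moreover, $1+V=(1+c)(1+h)$.*

*(b) We have $\mathbb E_{i-1}h(J,S\cup\{i\})=h+a(\rho_i,N)(1+h)$.*

*(c) Let $J'$ be an $n$-element dataset disjoint from $J$. Let $S'\subseteq\{1,\dots,i-1\}$, with $N'=n-|S'|\ge3$ and $h'=h(J',S')$. Then*
$$\mathbb E_{i-1}h(J',S'\cup\{i\})=h'+\frac{h'+\rho_i+(1-\rho_i)V}{N'-2}.$$

*(d) If instead $J'=J$ and $S'\subseteq S$, then (c) holds with $\le$ in place of equality.*

*Proof.* Condition on $\mathcal F_{i-1}$ and drop the index $i$. The vector $\alpha=\alpha(J,S)$ and the rank-$N$ projection $P$ are then fixed, with $P\alpha=0$. The rows of $(D,\mathbf Z)$ are independent centered Gaussian vectors with a common law. They keep this joint law in any fixed orthonormal basis of $\mathbb R^n$.

Partitioned regression gives
$$\widehat w=(D^\top PD)^{-1}D^\top P\mathbf Z,\qquad \widehat z=\widehat w^\top x+(\mathbf Z-D\widehat w)^\top\alpha.$$
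Thus $\widehat w$ is OLS on the $N$ rows corresponding to the range of $P$, and
$$u=(\widehat w-w)^\top(x-D^\top\alpha)+\boldsymbol\xi^\top\alpha,\qquad \widehat z-\mathbf Z^\top\alpha=\widehat w^\top(x-D^\top\alpha). \tag{A.5}$$
The following three objects are independent:
$$(PD,P\mathbf Z),\qquad x-D^\top\alpha\sim\mathcal N(0,(1+h)I_p),\qquad \boldsymbol\xi^\top\alpha\sim\mathcal N(0,\sigma^2h).$$

**Part (a).** Given the features, $u$ is linear in $\boldsymbol\xi$ and hence centered. The first identity in (A.5) gives $V=c(1+h)+h$.

**Part (b).** By the second identity in (A.5), the expected increment in (A.4) is $(1+h)\,\mathbb E[\|\widehat w\|^2/\|P\mathbf Z\|^2]$. Apply Lemma A.1.

**Part (c).** Use primes for the objects attached to $(J',S')$. The column $\mathbf Z'\sim\mathcal N(0,\tau^2I_n)$ is independent of $\widehat z$. Also, $\mathbf Z'^\top\alpha'$ is independent of $\|P'\mathbf Z'\|^2\sim\tau^2\chi^2_{N'}$. The expected increment is therefore
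$$\frac{\mathbb E\widehat z^2+\tau^2h'}{\tau^2(N'-2)}.$$
Part (a) gives $\mathbb E\widehat z^2=\|w\|^2+\sigma^2V$, which proves the formula.

**Part (d).** The vector $\alpha-\alpha'$ lies in the span of the $S$-columns and is orthogonal to the $S'$-columns. It therefore lies in the range of $P'$, is orthogonal to the range of $P$, and has squared norm $h-h'$. The numerator in (A.4) is the square of
$$A'=\widehat w^\top(x-D^\top\alpha')+(\mathbf Z-D\widehat w)^\top(\alpha-\alpha').$$
Apply (A.2) to the $N'$ rows corresponding to the range of $P'$. After reweighting, these rows are independent with law $Q_s$, and $\widehat w$ uses $N$ of them. The second term of $A'$, if nonzero, is $\sqrt{h-h'}$ times the residual on one further row. The vector $x-D^\top\alpha'\sim\mathcal N(0,(1+h')I_p)$ is independent of all $N'$ rows. Hence, by (A.3),
$$\begin{aligned}\mathbb E_{Q_s}A'^2&=(1+h')\,\mathbb E_{Q_s}\|\widehat w\|^2+(h-h')\,\theta\sigma^2(1+c)\\ &\le(1+h')(\|w\|^2+c\sigma^2)+(h-h')\sigma^2(1+c)\\ &=\tau^2\big[\rho+(1-\rho)V+(2\rho-1)h'\big].\end{aligned}$$
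Integrate over $s$ and use $2\rho-1\le1$. $\square$

## B Proof of the Exact Risk Formulas

*Proof of Theorem 3.1.* Appendix A.1 shows that the $v_i$ do not depend on $C$. By Lemma A.2(a), $u_i$ is $\mathcal F_i$-measurable with $\mathbb E_{i-1}u_i=0$. If all $v_i$ are finite, the $u_i$ are orthogonal, and (A.1) gives (3.3). Otherwise both sides of (3.3) are infinite, because $G$ is invertible.

For a team allocation, set $H_i^J=\mathbb Eh(J,\{1,\dots,i\})$. Taking expectations in Lemma A.2(a)–(c) gives (3.4) and (3.5). Induction shows that all these quantities are finite. $\square$

*Proof of Corollary 3.1.* Under sharing, (3.5) gives $1+H_i=\prod_{j\le i}(1+a_j)$.

Under private data, fix $i$ and take $J=J_i$. For $j<i$, the second case of (3.5) reads
$$(n-j-1)H_j^J=(n-j)H_{j-1}^J+\rho_j+(1-\rho_j)v_j. \tag{B.1}$$
Summing gives $(n-i)H^J_{i-1}=\sum_{j<i}[\rho_j+(1-\rho_j)v_j]$. Equation (3.4) is equivalent to $d_iv_i=p+(n-i)H^J_{i-1}$, which proves the private formula.

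For exact histories, the proof of Lemma A.2(c) applies with $\widehat z_j=w_j^\top x_j$ and $V=0$. Thus (B.1) holds with $v_j$ replaced by zero. $\square$

## C Proof of Optimality

### C.1 Proof of Theorem 3.2

*Proof.* Let $H_i^\star=\prod_{j\le i}(1+a_j)-1$. We show by induction that $H_i^J\ge H_i^\star$ for every dataset $J$ in use, with equality exactly when $J_1=\dots=J_i=J$. The case $i=0$ is immediate.

If $J=J_i$, both $1+H^J$ and $1+H^\star$ are multiplied by $1+a_i$. The claim is preserved.

Suppose $J\ne J_i$. Write $H=H_{i-1}^\star$ and $c=p/d_i$. By (3.4) and the induction hypothesis for $J_i$, we have $v_i\ge c+(1+c)H$. Therefore
$$\begin{aligned}H_i^J&\ge H+\frac{H+\rho_i+(1-\rho_i)\big(c+(1+c)H\big)}{N_i-2}\\ &=H+\overline a(\rho_i,N_i)(1+H)+\frac{2(1-\rho_i)H}{N_i-2}\\ &>H+a_i(1+H)=H_i^\star,\end{aligned}$$
where the strict inequality is from Lemma A.1. This completes the induction.

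Equation (3.4) now gives the statement about $v_i$. The risk comparison follows from (3.3), since every $s_i\ge1/K$. $\square$

### C.2 Proof of Theorem 3.3

*Proof.* We need only three properties of each upstream prediction $\widehat z_j$:

- It is $\mathcal F_j$-measurable.
- It satisfies $\mathbb E_{j-1}\widehat z_j^2<\infty$ almost surely.
- Its mean, given $\mathcal F_{j-1}$ and the stage-$j$ features, is $w_j^\top x_j$.

Lemma A.2(a) gives these properties for OLS on any dataset of size at least $n$. They also hold for an agent that knows its parameters, since then $\widehat z_j=w_j^\top x_j$.

**Lower bound.** Fix $j<i$ and condition on $\mathcal F_{j-1}$. Use (A.4) for the dataset $J_i$ and the set $S=\{1,\dots,j-1\}$. Put
$$A=\widehat z_j-\mathbf Z_j^\top\alpha,\qquad B=w_j^\top(x_j-D_j^\top\alpha),\qquad W=\|P\mathbf Z_j\|^2.$$
The mean of $A$ given the stage-$j$ features is $B$. Hence $\mathbb E[AB]=\mathbb EB^2=\|w_j\|^2(1+h)$, where $h=\|\alpha\|^2$. Since $P\alpha=0$, the variable $B$ is independent of $W$, and $\mathbb EW=N_j\tau_j^2$.

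Apply the pointwise inequality $A^2/W\ge2tAB-t^2B^2W$ with $t=1/(N_j\tau_j^2)$. This gives
$$\mathbb E_{j-1}\frac{A^2}{W}\ge\frac{\rho_j}{N_j}(1+h).$$
Iterating over $j<i$ and applying Lemma A.2(a) to agent $i$ proves (3.6).

**Comparison with sharing.** Write the right side of (3.6) as $1+\ell_i$. Then $v_1^{\mathrm{sh}}=\ell_1$. For $i\ge2$, (3.2) and $d_j^{-2}\le d_{j+1}^{-1}-d_j^{-1}$ give
$$0\le\log\frac{1+v_i^{\mathrm{sh}}}{1+\ell_i}\le\eta_i:=(p+1)\Big(\frac1{d_i}-\frac1{d_1}\Big)=\frac{(p+1)(i-1)}{d_1d_i}. \tag{C.1}$$
We have $\eta_i\le(p+1)/d_i\le p+1$, $\ell_i\ge\rho(i-1)/n$, and $n/d_1\le p+2$. Consequently,
$$\frac{v_i^{\mathrm{sh}}}{\ell_i}-1\le(e^{\eta_i}-1)\Big(1+\frac1{\ell_i}\Big)\le\frac{e^{p+1}(p+1)}{d_i}\Big(1+\frac{p+2}\rho\Big).$$
Since $d_i\ge n-K-p$ and $\ell_i\le v_i$, summing with the weights in (3.3) proves (3.7). $\square$

## D Proof of the Asymptotic Comparisons

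### D.1 Proof of Theorem 3.4

*Proof.* For $q\ge1$ and $0<\kappa\le2$,
$$\log(1+\kappa/q)=\kappa\log(1+1/q)+O(q^{-2}). \tag{D.1}$$
The remainders, summed over integers $q\ge d_i$, contribute $O(1/d_i)$.

**Shared data.** Equations (C.1) and (D.1) give
$$\log(1+v_i^{\mathrm{sh}})=\rho\log\frac{n+1}{n-i+2}+O(1/d_i)=\rho\log\frac n{d_i}+O(1/d_i).$$

**Exact histories.** Corollary 3.1 gives $1+v_i^{\mathrm{ex}}/\rho=(d_1+p/\rho)/d_i$, and $d_1=n-p-1$.

**Private data.** Corollary 3.1 gives $d_{j+1}v_{j+1}=d_jv_j+\rho+(1-\rho)v_j$. With $\kappa=2-\rho$, this becomes $v_{j+1}=v_j+(\rho+\kappa v_j)/d_{j+1}$. Hence
$$\rho+\kappa v_i^{\mathrm{pr}}=\Big(\rho+\frac{\kappa p}{d_1}\Big)\prod_{j=2}^i\Big(1+\frac\kappa{d_j}\Big). \tag{D.2}$$
Apply (D.1) and $\prod_{j=2}^i(1+1/d_j)=d_1/d_i$. $\square$

### D.2 Proof of Proposition 3.5

*Proof.* Here $d_i=K+1-i$. Write $\overline v=K^{-1}\sum_iv_i$. By (3.8),
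$$1+\overline v^{\mathrm{sh}}=\frac1K\sum_{d=1}^K\Big(\frac nd\Big)^\rho\big(1+O(1/d)\big)\longrightarrow\frac1{1-\rho}.$$
The exact-history formula gives
$$\overline v^{\mathrm{ex}}=\frac{\rho K+p}{K}\sum_{d=1}^K\frac1d-\rho\sim\rho\log K.$$
For private data, $d_K=1$. Corollary 3.1 and (D.2), with $\kappa=2-\rho$, give
$$p+\rho K+(1-\rho)K\,\overline v^{\mathrm{pr}}=\rho+\kappa v_K^{\mathrm{pr}}=\Big(\rho+\frac{\kappa p}K\Big)\frac{\Gamma(K+\kappa)}{\Gamma(K)\Gamma(1+\kappa)}\sim\frac{\rho K^{2-\rho}}{\Gamma(3-\rho)}.$$

It remains to include the weights. For $\lambda=1$, we have $G_{ij}=1/j$ when $i>j$ (Anonymous, 2027, Proposition J.4). The entries of $G=\sum_kC^k$ are nonnegative and nondecreasing in $\lambda$. Thus
$$0\le s_i-\frac1K\le\frac{K-i}{Ki^2}.$$
For $i\le K/2$, (3.8) gives $v_i=O(i/K)$. For $i>K/2$, the last display is at most $2/K^2$. Therefore, under both allocations,
$$\sum_is_iv_i=\overline v\,\big(1+O(1/K)\big)+O\Big(\frac{\log K}K\Big).$$
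Equation (3.3) completes the proof. $\square$

### D.3 Proof of Proposition 3.6

*Proof.* By (3.1), $(N-2)a(\rho,N)$ is the expectation of the bracketed expression when $r$ has density $\frac{N-2}2(1+r)^{-N/2}$. For large $N$, this law has $\mathbb Er=2/(N-4)$ and $\mathbb Er^2=O(N^{-2})$. Since $\theta=1-(1-\rho)r+O(r^2)$ and $\theta^2=1-2(1-\rho)r+O(r^2)$,
$$a(\rho,N)=\frac\rho{N-2}+\frac{(1-\rho)(p-4\rho)}{N^2}+O(N^{-3}).$$
Put $k=i-1$. Corollary 3.1 gives
$$v_i^{\mathrm{sh}}-v_i^{\mathrm{ex}}=\Big(1+\frac p{d_i}\Big)\Big[\prod_{j\le k}(1+a_j)-1-\frac{k\rho}{n-k-1}\Big].$$
Expanding the product shows that the bracket equals
$$n^{-2}\Big[k(1-\rho)(p-4\rho)+\binom k2(\rho^2-\rho)\Big]+O(n^{-3}),$$
which proves the first formula.

For the second, substitute $v_j^{\mathrm{pr}}=(p+\rho(j-1))/n+O(n^{-2})$ into
$$v_i^{\mathrm{pr}}-v_i^{\mathrm{ex}}=\frac{1-\rho}{d_i}\sum_{j<i}v_j^{\mathrm{pr}}.\qquad\square$$

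## E Proof of Stability with Bounded Memory

*Proof of Theorem 3.7.* Since $C=0$, we have $Y=Z$ and $\mathcal E_K=\sigma^2K^{-1}\sum_iv_i$. Lemma A.2 applies with $S$ equal to the stages an agent sees. Take $L$ large enough that $n\ge2L+p+1$. Index the stages by block $b$ and position $k\le L$, and define
$$g_{b,k}=\rho+(1-\rho)v_{b,k},\qquad T_b=\sum_{k=1}^Lg_{b,k},$$
$$\widetilde N_k=n-L-k+1,\qquad \widetilde d_k=\widetilde N_k-p-1.$$
Corollary 3.1 gives $0<T_1<\infty$ under both allocations.

**Shared data.** Let $H'_{b,k}$ be the expected leverage of the first $k$ stages of block $b$ alone, with $H'_{b,0}=0$. Stage $(b,k)$ sees all earlier stages of its block, so Lemma A.2(d) gives
$$(n-k-1)H'_{b,k}\le(n-k)H'_{b,k-1}+g_{b,k}.$$
Summing over $k$ yields
$$H'_{b,L}\le\frac{T_b}{n-L-1}. \tag{E.1}$$

The first agent of block $b+1$ sees exactly block $b$. Each later agent in that block sees its predecessor and every stage its predecessor saw. Lemma A.2(a)–(b) therefore give
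$$1+v_{b+1,k}=(1+H'_{b,L})\,\beta_k,\qquad \beta_k=\Big(1+\frac p{\widetilde d_k}\Big)\prod_{l<k}\big(1+a(\rho,\widetilde N_l)\big).$$
Combining this with (E.1), we obtain
$$T_{b+1}\le\rho L+\gamma_L(n-L-1)+\gamma_LT_b,\qquad \gamma_L=\frac{1-\rho}{n-L-1}\sum_{k=1}^L\beta_k.$$

Since $\nu>2$, every $\widetilde d_k$ is of order $L$. Lemma A.1 then gives, uniformly in $k$,
$$\beta_k=\Big(1-\frac k{n-L}\Big)^{-\rho}\big(1+O(1/L)\big).$$
Hence, as $L\to\infty$,
$$\gamma_L\longrightarrow(1-\rho)\int_0^{1/(\nu-1)}(1-t)^{-\rho}\,dt=1-R^{-(1-\rho)}<1.$$
For large $L$, the sequence $(T_b)$ is therefore bounded. This proves part 1.

**Private data.** Fix an agent $(b,k)$ with $b\ge2$. Add the stages it sees in increasing order, applying Lemma A.2(c) to its dataset. Summing as in (B.1) and using Lemma A.2(a) gives
$$v_{b,k}=\frac{p+U_{k-1}}{\widetilde d_k},\qquad U_k:=T_{b-1}+\sum_{l\le k}g_{b,l}.$$
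It follows that $U_k\ge\big(1+(1-\rho)/\widetilde d_k\big)U_{k-1}$. Since $U_0=T_{b-1}$ and $T_b=U_L-U_0$,
$$T_b\ge\Lambda_LT_{b-1},\qquad \Lambda_L=\prod_{k=1}^L\Big(1+\frac{1-\rho}{\widetilde d_k}\Big)-1.$$
By (D.1), $\Lambda_L\to R^{1-\rho}-1$, so $\Lambda_L>\Lambda$ for large $L$. Keeping only the last block in the risk gives
$$\mathcal E_K^{\mathrm{pr}}\ge\frac{\sigma^2}{(1-\rho)K}\Big(\Lambda_L^{K/L-1}T_1-\rho L\Big).$$
This proves part 2. $\square$
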